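# Learning Nonparametric Latent Bandits at the Parametric Rate: Three visits per patient suffice

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent bandits personalize decisions quickly once a model linking contexts, latent states and rewards is available. Such a model is known to be identifiable when contexts are an unknown injective function of the latent state plus Gaussian noise, but identifiability does not say how much data is needed. We determine the minimax rate. From $N$ observational records, each with three contexts and one action and reward, one can learn encoders whose bias for the expected reward of every action is $O(N^{-1/2})$, uniformly over bounded latent states. The rate holds in every dimension and for every Hölder exponent of the emission function, under confounding by the latent state and without overlap between treatment groups. A greedy policy then has bounded regret for all patients whose reward gaps exceed a multiple of $N^{-1/2}$, and no algorithm improves this order. In contrast, learning the representation from contexts alone suffers from the curse of dimensionality. The proof uses a localized Stein identity to split an ill-posed inverse problem into well-posed finite-dimensional ones.

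## 1 Introduction

A patient with a chronic disease can try only a few treatments, far fewer than a multi-armed bandit needs. Latent bandits (Maillard & Mannor, 2014; Hong et al., 2020) shorten the search by assuming that a hidden state determines the response to every treatment, and that a model of this state is given.

Balcıoğlu et al. (2024) asked where that model comes from. In their framework, a patient with state $Z\in\mathbb R^n$ produces contexts $X_t=g(Z+\eta_t)$, where $g$ is unknown and injective and $\eta_t$ is Gaussian. They identify $g^{-1}$ up to an affine map from infinitely long records. They also bound the regret of a greedy policy, assuming that the learned model is uniformly accurate. A question lies between these two results: *how many records does it take to make good decisions?*

There are three reasons to expect a discouraging answer. The function $g$ is nonparametric. Records are short, so no historical state is known accurately, and correcting for this is an ill-posed problem. Finally, past treatments may have been chosen using the hidden state. We show that none of these affects the rate.

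**Contributions.** (1) We construct reward encoders with worst-case bias $O(N^{-1/2})$, with no logarithmic factor and no smoothness threshold (Theorem 3.2). (2) We derive an end-to-end regret guarantee, which also covers patients outside the training population (Theorem 3.3 and Corollary 3.4). (3) We prove that the rate is optimal. We also show that uniform accuracy is limited to $N^{-1/(n+2)}$, and that in high dimension a representation learned from contexts alone has bias of order at least $N^{-7/(n-1)}$ (Theorem 4.1).

## 2 Problem setup

A new patient has a fixed state $z\in\mathbb R^n$. In round $t$ we observe $X_t=g(Y_t)\in\mathbb R^d$, where $Y_t=z+\eta_t$ and the $\eta_t$ are independent standard Gaussian vectors. We choose $A_t\in[K]$ and receive a reward with mean $\mu_{A_t}(z)$. Let $a^*$ be an optimal action and $\Delta_a=\mu_{a^*}(z)-\mu_a(z)$. The regret, conditional on the historical data $\mathcal D$, is $\mathrm{Reg}_T(z)=\mathbb E_z\sum_{t\le T}\Delta_{A_t}$.

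An *encoder* is a tuple $f=(f_1,\dots,f_K)$ of real functions of the context. The context posterior greedy (CPG) rule of Balcıoğlu et al. plays

$$A_t\in\arg\max_a\ \frac1t\sum_{t'\le t}f_a(X_{t'}).\tag{1}$$

With the true model one would use the oracle encoder $\mu_a\circ g^{-1}$. For a radius $\rho$, we measure an encoder by its bias and by its distance from the oracle:

$$\varepsilon(f)=\max_a\sup_{|z|\le\rho}\big|\mathbb E_zf_a(X)-\mu_a(z)\big|,\qquad \omega(f)=\max_a\sup_{|z|\le\rho}\big(\mathbb E_z|f_a(X)-\mu_a(Y)|^4\big)^{1/4}.$$

The bias determines which action (1) eventually settles on, while $\omega$ only affects how long this takes.

> Our goal is to find the smallest bias attainable from $N$ short observational records when $g$ is nonparametric, and the regret guarantee that follows.

### 2.1 Additional related work

The closest end-to-end result is that of Kausik et al. (2024), who learn a linear latent subspace from unconfounded trajectories and prove matching regret bounds. Their model has known features and no emission function.

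Identifiability from several environments goes back to Hyvärinen & Morioka (2016), and von Kügelgen et al. (2025) also treat Gaussian mean shifts. Finite-sample analyses exist for neural encoder classes (Lyu & Fu, 2022; Jiang, 2026) and for linear mixing (Lee et al., 2026). We know of no earlier parametric rate that is uniform over a Hölder class of emissions.

An unbiased encoder is an outcome bridge function in the sense of proximal causal inference (Miao et al., 2018), from which we take the idea of using one context as an instrument for another. Root-$N$ results there typically concern a scalar average effect and require rate conditions on the bridge estimates (Kallus et al., 2021). Even without hidden confounding, root-$N$ estimation generally needs enough smoothness relative to the dimension (Robins et al., 2009).

We use several classical tools: the identity of Stein (1981), polynomial corrections for Gaussian measurement error (Stefanski, 1989), stability of functional equations (Hyers, 1941), one-step estimation with sample splitting (Bickel, 1982), and lower bounds by mixtures (Birgé & Massart, 1995). Expansions in a small measurement error appear in Chesher (1991) and Evdokimov & Zeleneev (2023). Here the latent noise is not small, and the small parameter comes from localization.

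## 3 Latent bandits at the parametric rate

We state the assumptions (3.1), the offline guarantee (3.2) and its online consequence (3.3).

### 3.1 Assumptions on the data-generating process

The data $\mathcal D$ consist of $N$ independent copies of a record $(X_1,A,R,X_2,X_3)$, where $A$ and $R$ are the action and reward at the first visit.

**Assumption 3.1.** For $L\ge1$, the class $\mathcal M=\mathcal M(n,d,K,L)$ consists of the models satisfying the following.

(a) $|Z|\le L$, $Y_t=Z+\eta_t$ and $X_t=g(Y_t)$. The $\eta_t\sim\mathcal N(0,I_n)$ are independent of each other and of $Z$.

(b) $|g(0)|\le L$, and for all $y,y'$, with $s=1+\max(|y|,|y'|)$,
$$e^{-Ls}|y-y'|^{L}\le|g(y)-g(y')|\le e^{Ls}|y-y'|^{1/L}.$$

(c) The interventional means are $\mu_a(z)=\theta_a^\top z+\theta_{a,0}$, with $|\theta_a|,|\theta_{a,0}|\le L$. The logged reward is $R=\mu_A(Z)+\xi$, where $\mathbb E[\xi\mid Z,A]=0$ and $\mathbb E[e^{\xi^2/L^2}\mid Z,A]\le2$. The pair $(\eta_2,\eta_3)$ is independent of $(Z,\eta_1,A,R)$.

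(d) For each $a$, the measure $\nu_a=\mathbb P(Z\in\cdot\,,A=a)$ is at least $1/L$ times Lebesgue measure on some ball of radius $1/L$.

**What do the assumptions allow?** Condition (b) is a quantitative form of injectivity. It permits arbitrarily small Hölder exponents, saturating nonlinearities and invertible leaky-ReLU networks. An unknown nonsingular noise covariance can be absorbed into $g$ by a linear change of coordinates. The logged action may depend on $Z$ and $X_1$ in any way consistent with (d). The ball in (d) may differ between actions, so treatment groups can be disjoint.

### 3.2 Offline stage: Learning a nearly unbiased encoder

**Theorem 3.2 (Parametric rate).** There is an estimator $\hat f$, depending only on $\mathcal D$ and $(n,d,K,L)$, such that for every $\rho$ and all $N$,
$$\sup_{\mathcal M}\mathbb E\,\varepsilon(\hat f)^2\le\frac CN,\qquad\sup_{\mathcal M}\mathbb E\,\omega(\hat f)^2\le CN^{-c_0}.$$
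The constants $C,c_0>0$ depend only on $(n,d,K,L,\rho)$.

The proof is in Appendix B. Since $\rho$ may exceed $L$, the guarantee extends to states that never occur in $\mathcal D$. If the $\theta_a$ span $\mathbb R^n$, then $\mathbb E_z\hat f(X)$ also recovers the state itself, up to an injective affine map, at rate $N^{-1/2}$.

The idea is as follows. Using $X_2$ as an instrument reveals only a Gaussian smoothing of the bias $z\mapsto\mathbb E_zf-\mu(z)$, and undoing that smoothing is unstable. However, for every smooth bump $k$, Stein's identity gives
$$\mathbb E_z\big[\mu(Y)k(Y)-\theta^\top\nabla k(Y)\big]=\mu(z)\,\mathbb E_zk(Y).$$
A partition of unity therefore splits the requirement $\mathbb E_zf=\mu(z)$ into local requirements $\mathbb E_z\alpha_p=\mu(z)\mathbb E_z\beta_p$, each involving a small patch of contexts.

The error in a local requirement is nearly a Gaussian factor times a polynomial in $z$ of *bounded degree*, whatever $g$ does inside the patch. The instrument measures such a polynomial stably. When the local estimates are added, their large gradient terms cancel and the total variance stays bounded.

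**Algorithm 1.**

*Observational data:*

1. On half of $\mathcal D$, find a model in $\mathcal M$ that matches the empirical moments on a fine and a coarse grid, as in (3).
2. For each action, build local pairs $(\alpha_p,\beta_p)$ for this model (Lemma B.2) and set $f^0=\sum_p\alpha_p$.
3. On the other half, estimate the bias of $f^0$ by (10).
4. Subtract a Hermite polynomial representing that bias, as in (12).

*Decision time:* apply (1) with the resulting encoder $\hat f$.

### 3.3 Online stage: Decision making

**Theorem 3.3.** Let $f$ be an encoder, $\varepsilon=\varepsilon(f)$ and $\omega=\omega(f)$. For all $|z|\le\rho$, $s\in(0,1/2)$ and $T$, rule (1) satisfies
$$\mathrm{Reg}_T(z)\le\sum_{a:\,\Delta_a>2\varepsilon/s}\frac1{\Delta_a}\left(\frac{|\theta_a-\theta_{a^*}|^2}{2(1-2s)^2}+\frac{56\,\omega^2}{s^2}\right)+T\max\{\Delta_a:\Delta_a\le2\varepsilon/s\}.$$

The proof, in Appendix C, adapts the CPG analysis of Balcıoğlu et al., with the bias in place of their uniform error. As $\varepsilon,\omega\to0$, we may let $s\to0$ slowly. The bound then tends to $\sum_{a:\Delta_a>0}|\theta_a-\theta_{a^*}|^2/(2\Delta_a)$, its value for the oracle.

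**Corollary 3.4.** With probability at least $1-\delta$ over $\mathcal D$, Algorithm 1 has $\sup_T\mathrm{Reg}_T(z)<\infty$ simultaneously for all $|z|\le\rho$ whose positive gaps exceed $C/\sqrt{\delta N}$.

Suppose also that new patients are drawn from a law on this ball under which the smallest positive gap is at most $t$ with probability at most $Mt$, for all $t>0$. Then $\mathbb E\limsup_T\mathrm{Reg}_T/T\le CM/N$.

## 4 Lower bounds

**Theorem 4.1.** Let $K\ge2$ and $d\ge n$, and let $L$ and $N$ be sufficiently large. There is $c_0>0$, independent of $N$, such that the following hold even among models in $\mathcal M$ whose emission is smooth and $2$-bi-Lipschitz.

(a) *Optimality.* Every estimator has $\mathbb E\,\varepsilon(\hat f)^2\ge c_0/N$ in some model. Moreover, no algorithm, even one that learns from online rewards, achieves the following in every model: with probability at least $3/4$ over $\mathcal D$, its regret is bounded for all patients whose positive gaps are at least $c_0/\sqrt N$.

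(b) *Uniform accuracy is slow.* If $n\ge2$, every estimator has
$$\max_a\sup_y|\hat f_a(g(y))-\mu_a(y)|\ge c_0N^{-1/(n+2)}$$
with probability at least $1/3$ in some model.

(c) *Contexts alone are slow.* Let $n\ge16$. Call $f:\mathbb R^d\to\mathbb R^n$ accurate if some affine transform $F$ of $f$ satisfies
$$|\mathbb E_zF(X)-z|\le c_0N^{-7/(n-1)},\qquad\operatorname{tr}\operatorname{Cov}_zF(X)\le\log N\qquad\text{for all }|z|\le2.$$
Every $f$ computed from the contexts in $\mathcal D$ and their patient labels fails to be accurate with probability at least $1/3$ in some model.

The proof is in Appendix D. Part (a) and Theorem 3.2 show that the minimax bias is $\Theta(N^{-1/2})$. Part (b) shows that a regret analysis based on uniform accuracy cannot reach this rate. Part (c) applies to every method that fixes an $n$-dimensional representation before looking at rewards, including mean-contrastive learning. Such a method needs $\epsilon^{-\Omega(n)}$ records to reach bias $\epsilon$ with moderate variance, whereas Algorithm 1 needs $O(\epsilon^{-2})$.

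## 5 Conclusion

In the identifiable latent bandit model, the quantity that determines long-run decisions can be learned at the parametric rate from three visits per patient. The representation itself cannot, so rewards should take part in training the encoder.

The result concerns statistical rates. Our constants grow rapidly with $n$, $d$ and $L$, and we give no efficient implementation of the first step of Algorithm 1. The proof also relies on Gaussian latent noise, affine rewards and a noiseless emission. A practical estimator, and the rate under emission noise, remain open.

## A Notation

Put $\ell=\log N$. Let $\phi$ be the standard Gaussian density and $e_y(z)=\exp(y^\top z-|z|^2/2)$, so that $\phi(y-z)=\phi(y)e_y(z)$. For a set $U$ of contexts, $P_z(U)$ is its probability given $Z=z$ and $P(U)$ is its marginal probability. Hats on model quantities refer to the fitted model.

We write $x\lesssim x'$ for $x\le Cx'$, and $x\preceq x'$ for $x\le N^{o(1)}x'$, both uniformly over $\mathcal M$. In particular $e^{C\sqrt\ell}\preceq1$. A quantity is *polynomially small* if it is $O(N^{-c_0})$ with $c_0>0$ depending only on $(n,d,L)$. In exponents, $O(\gamma)$ hides constants that depend only on $(n,d,L)$, and never on $\gamma$.

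For a multi-index $j$, the Hermite polynomial is $\mathrm{He}_j(y)=\mathbb E(y+\mathrm i\eta)^j$. It satisfies $\mathbb E_z\mathrm{He}_j(Y)=z^j$.

## B Proof of Theorem 3.2

We work with $2N$ records, split into halves, and take $N$ large. Both conventions affect only the constants. Bounds involving $z$ hold uniformly on any fixed ball.

### Step 1: Grids and the fitted model

Let $\mathbb B=\{|y|\le4\sqrt\ell\}$. We have $\mathbb P_z(|Y|>3\sqrt\ell)\le N^{-4}$, and $e_y(z)^{\pm1}\preceq1$ for $|y|\le5\sqrt\ell$. Hence
$$P_z(U)\preceq P(U)+N^{-4},\qquad P(U)\preceq P_z(U)+N^{-4}.\tag{2}$$
The *trace* of $U$ is $\mathbb B\cap g^{-1}(U)$. By Assumption 3.1(b), its diameter is $\preceq(\operatorname{diam}U)^{1/L}$.

The grid with parameter $s$ tiles the centered cube of half-width $2^{\lceil\ell^{3/4}\rceil}$ in $\mathbb R^d$ by dyadic cells of side $2^{-\lceil s\log_2N\rceil}$. The exterior is one more cell, whose trace is empty. There are $\preceq N^{ds}$ cells, and their traces have diameter at most $N^{-s/(2L)}$ in every model.

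The *fine* grid has parameter $\kappa=1/(100(n+d))$. The *coarse* grid has a constant parameter $\gamma<\kappa$, chosen after Step 2. The fine grid refines the coarse one.

For each grid, all cells $c_1,c_2,c_3$ and all actions $a$, consider the statistics
$$\mathbf 1\{X_1\in c_1,X_2\in c_2,X_3\in c_3\},\qquad R^i\,\mathbf 1\{A=a,X_2\in c_2,X_3\in c_3\}\quad(i=0,1).$$
Let $\mathbb E_N$ be the mean over the first half of the data, and $P_N(c)$ the frequency of $X_3\in c$ there. Choose a model in $\mathcal M$ such that every such statistic $S$ satisfies
$$|\hat{\mathbb E}S-\mathbb E_NS|<\ell^2\sqrt{(P_N(c_3)+1/N)/N}.\tag{3}$$
For measurability, choose it from a countable family whose moment vectors are dense. If there is no such model, output $\hat f=0$.

Given $Z$, the context $X_3$ is independent of $(A,R)$, so $\mathbb E|S|^i\le C^ii!\,P(c_3)$ for $i\ge2$. Bernstein's inequality gives an event $\mathcal E$ of probability at least $1-N^{-2}$ on which all these means, and all $P_N(c_3)$, deviate by $\lesssim\sqrt{P(c_3)\ell/N}+\ell/N$. On $\mathcal E$ the true model satisfies (3), and therefore
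$$|\hat{\mathbb E}S-\mathbb ES|\preceq\sqrt{P(c_3)/N}+1/N.\tag{4}$$
Write $[X]$ for the fine cell of $X$. Summing (4), the true and fitted models satisfy
$$\mathrm{TV}\le N^{-2/5}\quad\text{for the laws of }([X_1],[X_2],[X_3])\text{ and of }(A,[X_2],[X_3]).\tag{5}$$
Until the last paragraph of the proof, we condition on the first half and assume $\mathcal E$.

### Step 2: A crude estimate of the latent coordinates

On each fine cell, let $\hat y(x)$ be a fixed point of its fitted trace, or $0$ if that trace is empty. Put $\delta=N^{-\kappa/(2L)}$. Then $\hat{\mathbb E}_z|\hat y(X)-Y|^2\lesssim\delta^2$.

**Lemma B.1.** There are $\lambda=\lambda(n,d,L)\in(0,\kappa/(6L)]$ and an isometry $\mathcal I$ of $\mathbb R^n$, with $|\mathcal I(0)|\le2L+1$, such that $\mathbb E_z|\hat y(X)-\mathcal I(Y)|^2\le N^{-4\lambda}$.

*Proof.* Call a fine cell *heavy* if $P(c)\ge N^{-1/10}$. The remaining cells have total probability $\preceq N^{-9/100}$. For heavy $c_1,c_2$, the event $\{X_1\in c_1,X_2\in c_2\}$ has probability at least $N^{-1/5-o(1)}$ in both models, by (2) and (5). The two conditional means of $\hat y(X_3)$ given this event therefore differ by $\preceq N^{-1/5}$.

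The posterior of $Z$ given $(Y_1,Y_2)$ depends only on $s=Y_1+Y_2$. It is the prior tilted by $e^{s^\top z-|z|^2}$. Define
$$M(s)=\mathbb E[\hat y(X_3)\mid Y_1+Y_2=s],\qquad\hat m(s)=\hat{\mathbb E}[Z\mid Y_1+Y_2=s].$$
Their derivatives are posterior covariances, so both maps are $O(\sqrt\ell)$-Lipschitz. Given the event above, $Y_1$ and $Y_2$ lie in the corresponding traces with probability at least $1-N^{-3}$, in either model. Thus, for any $y_i$ within $\delta$ of the true trace of $c_i$,
$$|M(y_1+y_2)-\hat m(\hat y(c_1)+\hat y(c_2))|\preceq\delta.\tag{6}$$
By Assumption 3.1(d), the least eigenvalue of $D\hat m(s)$ is $\gtrsim e^{-2L|s|}$. So $|s-s'|\preceq|\hat m(s)-\hat m(s')|$ when $|s|,|s'|\le8\sqrt\ell$.

For $|y|\le\sqrt\ell/4$, the ball of radius $\delta$ around $y$ has probability at least $N^{-1/32-1/200-o(1)}$. It therefore meets the trace of a heavy cell $c(y)$. Take the cell of $g(y)$ whenever that cell is heavy, and set $h(y)=\hat y(c(y))$. Apply (6) to $(y_1,y_2)$ and to two copies of their midpoint. This gives
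$$\Big|h\Big(\frac{y_1+y_2}2\Big)-\frac{h(y_1)+h(y_2)}2\Big|\le\delta',\qquad\text{where }\delta'\preceq\delta.$$

On a segment, let $H$ be the supremum distance of $h$ from its linear interpolant. It is finite because $h$ is bounded. Every point of the segment is the midpoint of an endpoint and another point, so $H\le H/2+\delta'$, and $H\le2\delta'$. By induction over faces, $h$ is within $2n\delta'$ of an affine map $y\mapsto Oy+o$ on an inscribed regular simplex. This simplex contains the ball of radius $\sqrt\ell/(4n)$, and $|O|,|o|\lesssim\sqrt\ell$.

The $P_z$-probability that $Y$ leaves this ball, or that $[X]$ is not heavy, is polynomially small. By Cauchy–Schwarz, so is $\mathbb E_z|\hat y(X)-OY-o|^2$.

Up to polynomially small errors, the second moment matrix of $\hat y(X_2)-\hat y(X_3)$ is thus $2OO^\top$ in the true model and $2I$ in the fitted one. By (5), we may replace $O$ by an orthogonal matrix at a polynomially small cost. Comparing the means of $\hat y(X_2)$ gives $|o|\le2L+1$. ∎

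From now on we express the true model in the coordinates $\mathcal I(Y)$ and $\mathcal I(Z)$. This preserves the noise law and the diameters of traces, and moves balls by a bounded distance. In both models we then have
$$\mathbb E_z|\hat y(X)-Y|^2\le N^{-4\lambda}.\tag{7}$$
Fix $\gamma$ so small that every $O(\gamma)$ below is less than $\lambda/8$.

### Step 3: Local Stein pairs

Fix an action $a$ and omit it from $\mu$, $\theta$ and $\nu$. Set
$$w=N^{-\gamma/(8L)},\qquad\bar w=w^{1/(2L^2)},\qquad r=\lceil32L^3/\gamma\rceil.$$
Coarse cells have traces of diameter at most $w^4$, and $w^r\le\bar w^r\le N^{-2}$. The degree $r$ is a constant. Define $\tilde y$ from the coarse grid as $\hat y$ was defined from the fine grid.

Let $k\ge0$ be smooth and supported in $[-1,1]^n$, with integer translates summing to one. For $p\in w\mathbb Z^n$, put $k_p(y)=k((y-p)/w)$. We use the $\preceq w^{-n}$ centers with $|p|\le3.5\sqrt\ell$.

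Let $U_p$ be the union of the coarse cells whose fitted traces meet $Q_p=p+[-w,w]^n$. Put $\beta_p=k_p(\tilde y)\mathbf 1_{U_p}$, and define
$$\mathcal Sk=\hat\mu k-\hat\theta^\top\nabla k,\qquad\mathcal S^*q=\hat\theta_0q+\hat\theta^\top\nabla q.$$

**Lemma B.2.** There is a function $\alpha_p$, constant on coarse cells and zero outside $U_p$, such that
$$|\alpha_p-(\mathcal Sk_p)(\tilde y)|\lesssim w^2\ \text{ on }U_p,\qquad|\hat{\mathbb E}_z\alpha_p-\hat\mu(z)\hat{\mathbb E}_z\beta_p|\le1/N.$$
In particular, $|\alpha_p|\lesssim1/w$.

*Proof.* Let $\Omega$ be the fitted trace of $U_p$, so $Q_p\subset\Omega\subset p+[-2w,2w]^n$. Identify functions of the context with functions on $\Omega$ through $\hat g$. Use the inner product of the probability measure on $\Omega$ proportional to $\phi$. This measure is comparable to the uniform one because $w\sqrt\ell\to0$. By rescaling and equivalence of norms, polynomials $q$ of degree at most $r$ satisfy $|q|+w|\nabla q|\lesssim\|q\|$ on the larger cube.

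Let $\Pi$ average a function over each fitted cell trace, using its value at $\tilde y$ if the trace is null. Then $\Pi$ is an orthogonal projection and $\|q-\Pi q\|\lesssim w^3\|q\|$. Hence $\langle\Pi q,q\rangle\ge\|q\|^2/2$.

Integration by parts gives $\langle\mathcal Sk_p,q\rangle=\langle k_p,\mathcal S^*q\rangle$. Consequently
$$\Lambda(q):=\langle\beta_p,\mathcal S^*q\rangle-\langle\Pi\mathcal Sk_p,q\rangle=\langle\beta_p-k_p,\mathcal S^*q\rangle+\langle\mathcal Sk_p-\Pi\mathcal Sk_p,q\rangle.$$
The Lipschitz constants of $k_p$ and $\mathcal Sk_p$ are $O(w^{-1})$ and $O(w^{-2})$, so $|\Lambda(q)|\lesssim w^2\|q\|$. There is therefore a polynomial $q_0$ of degree at most $r$, with $\|q_0\|\lesssim w^2$, such that $\langle\Pi q_0,q\rangle=\Lambda(q)$ for all such $q$.

Set $\alpha_p=\Pi(\mathcal Sk_p+q_0)$. The first claim follows, and $\langle\alpha_p,q\rangle=\langle\beta_p,\mathcal S^*q\rangle$ whenever $\deg q\le r$.

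Now $u(y)=e^{z^\top(y-p)}$ satisfies $\mathcal S^*u=\hat\mu(z)u$. Taylor expansion of $u$ gives $|\langle\alpha_p-\hat\mu(z)\beta_p,u\rangle|\lesssim w^r\le N^{-2}$. Since $\phi(y-z)=\phi(y)e_p(z)u(y)$, and $Y\notin\mathbb B$ contributes $O(N^{-4}/w)$, the second claim follows. ∎

Let $f^0=\sum_p\alpha_p$. Its bias and its local biases in the *true* model are
$$B(z)=\mathbb E_zf^0-\mu(z),\qquad B_p(z)=\mathbb E_z\alpha_p-\mu(z)\mathbb E_z\beta_p.$$
Each context lies in $O(1)$ sets $U_p$, and $0\le\sum_p\beta_p\le1$. Let $V$ be the union of the coarse cells that have an empty fitted trace or $|\tilde y|>3.2\sqrt\ell$. Outside $V$ we have $\sum_p\beta_p=1$ and $f^0=\hat\mu(\tilde y)+O(w^2)$.

Since $\hat P(V)\le N^{-4}$, summing (4) gives $P(V)\le N^{O(\gamma)}(\sqrt{P(V)/N}+1/N)$. So $P(V)\le N^{-1+O(\gamma)}$, and by (2),
$$\Big|B(z)-\sum_pB_p(z)\Big|\le N^{-1+O(\gamma)}.\tag{8}$$

### Step 4: Each local problem is well posed

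Let $v(z)=(z^j)_{|j|\le r}$ and $\mathrm{He}(y)=(\mathrm{He}_j(y))_{|j|\le r}$. Assumption 3.1(b) for $\hat g$ gives $\operatorname{diam}U_p\preceq w^{1/L}$. The true trace of $U_p$ therefore has diameter at most $\bar w$.

**Lemma B.3.** Suppose that $|y^\circ|\le5\sqrt\ell$ and that the true trace of $U_p$ lies within $2\bar w$ of $y^\circ$. Then
$$B_p(z)=e_{y^\circ}(z)\,v(z)^\top q_p+O(1/N),\qquad|q_p|\le N^{O(\gamma)}\Big(\sqrt{P(U_p)/N}+1/N\Big).$$

*Proof.* In the integrals defining $B_p$, discard $Y$ outside the trace and expand $e^{z^\top(y-y^\circ)}$ to degree $r-1$. The error is $\preceq(\bar w^r+N^{-4})/w$. Since $\mu$ is affine, this gives the representation.

Put $\psi_p=\mathbf 1\{A=a\}(\alpha_p(X_3)-R\beta_p(X_3))$. Given $Z$, the variables $X_2$, $X_3$ and $(A,R)$ are independent. Thus, for bounded $u$,
$$\mathbb E[u(X_2)\psi_p]=\int B_p(z)\,\mathbb E_zu\ d\nu(z).\tag{9}$$

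On each coarse cell, let $u$ equal $q_p^\top\mathrm{He}$ evaluated at a point of the true trace, or $0$ if that trace is empty. Then $\sup|u|\preceq|q_p|$ and $|\mathbb E_zu-v(z)^\top q_p|\preceq w^4|q_p|$. Assumption 3.1(d) gives $\int(v^\top q_p)^2d\nu\gtrsim|q_p|^2$. So the right side of (9) is at least
$$N^{-o(1)}|q_p|^2-N^{o(1)}\big(w^4|q_p|^2+|q_p|/N\big).$$

In the fitted model, the left side of (9) is at most $\sup|u|/N$ in absolute value, by Lemma B.2. Moreover, $u(X_2)\psi_p$ is a combination of $N^{O(\gamma)}$ coarse statistics with $c_3\subset U_p$ and coefficients $\preceq|q_p|/w$. By (4), its true mean is at most $|q_p|N^{O(\gamma)}(\sqrt{P(U_p)/N}+1/N)$. Comparing the two bounds proves the lemma. ∎

The degree $r$ enters only the $N^{o(1)}$ factors, so the choice of $\gamma$ is not circular. We have now shown that $|B|\le N^{-1/2+O(\gamma)}$. The remaining steps remove the loss in the exponent.

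### Step 5: Estimating the bias with bounded variance

Let $\chi:\mathbb R^n\to[0,1]$ be $1$-Lipschitz, equal to $1$ for $|y|\le\sqrt{\lambda\ell}$ and to $0$ for $|y|\ge\sqrt{\lambda\ell}+1$. Define
$$G(y)=\int e_y(z)v(z)v(z)^\top d\nu(z),$$
and define $\hat G$ likewise from $\hat\nu$. Assumption 3.1(a) and (d) give $|\hat G|,|\nabla\hat G|,|\hat G^{-1}|\lesssim e^{L|y|}$.

Let $\hat B(z)$ be the mean, over the second half of the data, of
$$\Psi_z=\sum_pu_z(p)^\top\mathrm{He}(\hat y(X_2))\,\psi_p,\qquad u_z(y)=\chi(y)e_y(z)\hat G(y)^{-1}v(z).\tag{10}$$

*The mean.* If $\chi(p)<1$, then $\hat P(U_p)\preceq N^{-\lambda/2}$, and (5) gives the same bound for $P(U_p)$. Lemma B.3 yields $|B_p|\le N^{-1/2-\lambda/4+O(\gamma)}$.

Now let $\chi(p)>0$. The set $\{x\in U_p:|\hat y(x)-p|\le(\sqrt n+1)w\}$ is a union of fine cells containing $\hat g(Q_p)$. Its fitted probability, and by (5) its true probability, is at least $N^{-\lambda/2-O(\gamma)}$. By (7), $\mathbb P(|\hat y(X)-Y|>N^{-\lambda})\le N^{-2\lambda}$. The true trace of $U_p$ therefore contains a point within $\bar w$ of $p$. So Lemma B.3 applies with $y^\circ=p$.

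For these $p$ we also have $|G(p)-\hat G(p)|\le N^{-\lambda}$. To see this, put $\bar Y=(Y_2+Y_3)/2$ and note that
$$\int z^je_y(z)\,d\nu(z)=\mathbb E\Big[\mathbf 1\{A=a\}\,\partial_y^j\frac{\pi^{-n/2}e^{-|y-\bar Y|^2}}{\phi(y)}\Big].$$
At $y=p$, the function of $\bar Y$ on the right has supremum and Lipschitz constant $\preceq N^{\lambda/2}$. Replace $Y_t$ by $\hat y(X_t)$ in both models using (7), and then compare the models using (5).

By (7) and (9), it follows that
$$\mathbb E[\mathrm{He}(\hat y(X_2))\psi_p]=\hat G(p)q_p+O(N^{-1/2-\lambda+O(\gamma)}).$$
Summing over $p$ and using (8), we obtain
$$|\mathbb E\Psi_z-B(z)|\le N^{-1/2-\lambda/4+O(\gamma)}=o(N^{-1/2}).$$

*The variance.* If the coarse cell of $X_3$ has an empty fitted trace, then $\Psi_z=0$. Otherwise put $y=\tilde y(X_3)$ and $H(p)=u_z(p)^\top\mathrm{He}(\hat y(X_2))$. Since $H$ vanishes at unused centers, we may sum over all of $w\mathbb Z^n$, where $\sum_p\nabla k_p=0$. On $\{A=a\}$, Lemma B.2 gives
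$$\Psi_z=(\hat\mu(y)-R)\sum_pH(p)k_p(y)-\sum_p\big(H(p)-H(y)\big)\hat\theta^\top\nabla k_p(y)+O\Big(w^2\max_{|p-y|\lesssim w}|H(p)|\Big).$$
Only $O(1)$ terms are nonzero, and each has $|p-y|\lesssim w$. The difference $H(p)-H(y)$ therefore cancels the factor $1/w$ in $\nabla k_p$.

The function $u_z$ and its $z$-derivatives of order at most $n$ have size and local Lipschitz constant $\lesssim e^{C|y|}$. Hence
$$|\partial_z^j\Psi_z|\lesssim(1+|R|)\,(1+|\hat y(X_2)|)^r\,e^{C|\tilde y(X_3)|},\qquad|j|\le n.$$
The conditional second moment of $R$ given $(Z,X_2,X_3)$ is bounded. The product of the other two factors depends only on fine cells and is $\preceq1$. Its second moment is $O(1)$ in the fitted model, where $|\hat y(X)|,|\tilde y(X)|\le|Y|+1$. By (5), it is also $O(1)$ in the true model.

Thus $\operatorname{Var}(\partial_z^j\hat B(z))\lesssim1/N$ for $|j|\le n$. On a ball, the supremum of a function is bounded by a constant times the $L^2$ norms of its derivatives of order at most $n$. Therefore
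$$\mathbb E\sup_z|\hat B(z)-B(z)|^2\lesssim1/N.\tag{11}$$

### Step 6: Correcting the encoder

Write $\hat B(z)=\sum_pe_p(z)v(z)^\top\tau_p$ as in (10), and put $W=\sum_p|\tau_p|$. Each $\tau_p$ is a sample mean with expectation at most $N^{-1/2+O(\gamma)}$ and variance at most $N^{-1+O(\gamma)}$. So $\mathbb EW^2\le N^{-1+O(\gamma)}$.

Let $t_j$ be the Taylor coefficients of the entire function $\hat B$ at $0$, and put $m=\lfloor\lambda\ell/\log\ell\rfloor$. The estimator is
$$\hat f_a=f^0-F\circ\hat y,\qquad F=\sum_{|j|\le m}t_j\mathrm{He}_j.\tag{12}$$

Cauchy's estimate on the polydisc of radius $\ell^{1/4}$ gives $|t_j|\preceq W\ell^{-|j|/4}$. Also $\ell^m=N^{\lambda+o(1)}$ and $C^m\preceq1$. The Taylor remainder therefore satisfies
$$|\mathbb E_zF(Y)-\hat B(z)|\preceq WN^{-\lambda/4}.$$

For $|j|\le m$, the formula defining $\mathrm{He}_j$ bounds it and its gradient by $(C\sqrt\ell)^{|j|}$ on $\{|y|\le5\sqrt\ell\}$. The same bound holds for its $L^2$ norm under $\mathcal N(z,I)$. The corresponding bounds for $F$ are $\preceq WN^{\lambda/4}$. By (7) and the Gaussian tail bound,
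$$|\mathbb E_zF(\hat y(X))-\mathbb E_zF(Y)|\preceq WN^{\lambda/4-2\lambda}.$$
So the bias of $\hat f_a$ is $B-\hat B+O(WN^{-\lambda/4+o(1)})$. With (11), this proves the bound on $\varepsilon$ on the event $\mathcal E$.

We turn to $\omega$. The correction is negligible, since $\sup|F\circ\hat y|\preceq WN^{\lambda/4}$. The set $V$ has probability at most $N^{-1+O(\gamma)}$, and $|f^0|\lesssim1/w$ on it. Outside $V$, $f^0=\hat\mu(\tilde y)+O(w^2)$. Furthermore, $|\tilde y-\hat y|\le w^4$ unless the fine cell has an empty fitted trace, which has $P_z$-probability $\preceq N^{-2/5}$.

By (7) and Hölder's inequality, $f^0(X)-\hat\mu(Y)$ is therefore polynomially small in $L^4(P_z)$. Taking expectations and using the bound on $B$ shows that $\hat\mu-\mu$ is polynomially small on the unit ball. Hence so are its coefficients, and the bound on $\omega$ follows.

Finally, consider the complement of $\mathcal E$. Whenever a model was fitted, we still have $|f^0|\lesssim1/w$, $\mathbb EW^2\le N^{O(\gamma)}$ and $|F\circ\hat y|\preceq WN^{\lambda/4}$. The conditional second moments of $\varepsilon$ and $\omega$ are thus at most $N$, and this event contributes at most $1/N$. ∎

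## C Proofs of Theorem 3.3 and Corollary 3.4

Suppose that $\Delta_a>2\varepsilon/s$. Write
$$f_a(X_t)-f_{a^*}(X_t)=-\Delta_a+(\theta_a-\theta_{a^*})^\top\eta_t+b+\zeta_t,$$
where $|b|\le2\varepsilon<s\Delta_a$ and the $\zeta_t$ are i.i.d. and centered, with $\|\zeta_t\|_4\le4\omega$. Action $a$ is played at time $t$ only if the Gaussian terms average at least $(1-2s)\Delta_a$, or the average $\bar\zeta_t$ is at least $s\Delta_a$.

For a standard Gaussian variable $\eta$ and $x>0$, comparison with an integral gives $\sum_{t\ge1}\mathbb P(\eta\ge x\sqrt t)\le1/(2x^2)$. This bounds the expected number of times the first event occurs.

For the second, $\mathbb E\bar\zeta_t^4\le3(4\omega)^4/t^2$. Its probability is therefore at most $\min(1,u^2/t^2)$, where $u=16\sqrt3\,\omega^2/(s\Delta_a)^2$. These terms sum to at most $2u\le56\,\omega^2/(s\Delta_a)^2$.

Multiply by $\Delta_a$ and sum over $a$. The remaining actions cost at most their largest gap in each round, which proves the theorem.

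For the corollary, take $s=1/4$. The first claim follows from Theorem 3.2 and Markov's inequality. For the second, $\limsup_T\mathrm{Reg}_T/T$ is at most $8\varepsilon$, and it vanishes unless the smallest positive gap is at most $8\varepsilon$. Its mean is at most $64M\,\mathbb E\varepsilon^2$. ∎

## D Proof of Theorem 4.1

Take $d=n$, padding contexts with zeros if $d>n$. Unless stated otherwise, $Z$ is uniform on the unit ball, $g$ is the identity, $A$ is uniform and independent, $\mu_a(z)=z_1$, and the reward noise is standard Gaussian. All models below belong to $\mathcal M$ when $L$ is large.

### Part (a)

Compare the two models with $\theta_{2,0}=\pm1/(4\sqrt N)$. By Pinsker's inequality, their laws for $\mathcal D$ are within $1/4$ in total variation. Every encoder has bias at least $1/(4\sqrt N)$ in one of them. The two-point method gives the first claim.

Now fix a patient and a dataset for which an algorithm has bounded regret in the minus model. It plays action 2 finitely often almost surely, so for some $i$ it plays that action at most $i$ times with positive probability. On this event the two trajectory laws are equivalent, since they differ in at most $i$ Gaussian observations. The algorithm therefore has linear regret in the plus model.

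The sets of successful datasets for the two models are thus disjoint. They cannot both have probability at least $3/4$ in their respective models.

### Part (b)

Let $g'$ rotate the first two coordinates of $y$ by the angle $\vartheta(|y|^2/\delta^2)$, where $\vartheta$ is a small, nonzero, smooth function supported in $(0,1)$. This map is $2$-bi-Lipschitz, preserves volume, and is the identity for $|y|\ge\delta$.

Given $Z$, the context densities under $g$ and $g'$ have ratio $1+O(\delta)$ on that ball and agree elsewhere. Their divergence is $O(\delta^{n+2})$ per context. For $\delta$ a small multiple of $N^{-1/(n+2)}$, the data laws are within $1/4$ in total variation. But $\mu_1\circ g^{-1}$ and $\mu_1\circ g'^{-1}$ differ by $\gtrsim\delta$ at some point. The two-point method applies again.

### Part (c)

Put
$$\epsilon=N^{-7/(n-1)},\qquad\delta=N^{-2/(n-1)}/\ell,\qquad h=\delta\sqrt\ell.$$
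Then $\epsilon/\delta^3$ is polynomially small and $\delta^{n+1}\le N^{-2}$. Let $\Xi$ be the cosine of a uniform angle, with moments $m_j$.

**Step 1: A small random displacement can imitate a nonlinear change of state.** We construct a smooth function $\zeta$ on $\mathbb R\times[-1,1]$, whose derivatives of each fixed order are bounded uniformly in $N$, with the following property. For scalar $|z|\le1$ and $Y\sim\mathcal N(z,1)$ independent of $\Xi$,
$$\mathrm{TV}\big(Y+\epsilon z^2+\delta\Xi,\ \ Y+\delta\zeta(Y,\Xi)\big)\lesssim N^{-2}.\tag{13}$$

Write $\phi_z=\phi(\cdot-z)$. Up to $O(\delta^{n+1})$ in $L^1$, the first variable has density
$$\sum_{j=0}^n\frac{(-\partial)^j}{j!}\,\mathbb E(\delta\Xi+\epsilon z^2)^j\,\phi_z.$$
Since $z\phi_z=(x+\partial)\phi_z$, we have $z^{2k}\phi_z=\sum_{i\le2k}\partial^i(p_{k,i}\phi_z)$ for polynomials $p_{k,i}$ that do not depend on $z$. Each term containing $\epsilon^k$, with $1\le k\le j$, is thus a combination of terms
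$$(\delta\partial)^{j+i}\big(\epsilon^k\delta^{-k-i}p_{k,i}\phi_z\big),\qquad\text{where }\epsilon^k\delta^{-k-i}\le(\epsilon/\delta^3)^k.$$
Discard the terms with $j+i>n$, and smoothly cut off the polynomials outside $[-\ell,\ell]$. Up to $O(N^{-2})$ in $L^1$, the density becomes
$$\phi_z+\sum_{j=1}^n\frac{(-\delta\partial)^j}{j!}\big((m_j+s_j)\phi_z\big).\tag{14}$$
The functions $s_j$ do not depend on $z$, and they tend uniformly to zero together with their derivatives of each fixed order.

The map $b\mapsto\big(\mathbb E(\Xi+\sum_{i=0}^{n-1}b_i\Xi^i)^j\big)_{j=1}^n$ has Jacobian $(jm_{i+j-1})$ at $b=0$. This is invertible because $\Xi$ has infinite support. The inverse function theorem gives $\zeta(y,x)=x+\sum_ib_i(y)x^i$ with $\mathbb E\zeta(y,\Xi)^j=m_j+s_j(y)$.

For a smooth test function $u$, expand $\mathbb Eu(Y+t\delta\zeta)$ in $t\in[0,1]$ to order $n$. The main terms give the integral of $u$ against (14). In the remainder, fix $\Xi$, change variables to $y+t\delta\zeta(y,\Xi)$, and integrate by parts $n+1$ times. The remainder is $O(\delta^{n+1}\sup|u|)$, which proves (13).

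**Step 2: An injective emission can hide the displacement.** Let $\chi$ be smooth, equal to $1$ on $[-\frac12,\frac12]^{n-1}$ and supported in $(-1,1)^{n-1}$. With independent $\upsilon_i$ uniform on $[0,1]$, define
$$\Xi(x)=\cos\Big(2\pi\sum_{i\in\mathbb Z^{n-1}}\upsilon_i\chi(x-i)\Big).$$
This field has bounded gradient, and each of its values has the law of $\Xi$. Its values at points with pairwise sup-distances at least $2$ are independent.

Write $y=(y_1,y')$ and $\Phi(z)=z+\epsilon z_1^2\mathbf e_1$. Consider two mixtures of models, with the field drawn once:

- Under $H_0$, the states are $\Phi(Z_i)$ and $g(y)=(y_1+\delta\,\Xi(y'/h),\,y')$.
- Under $H_1$, the states are $Z_i$ and $g(y)=(y_1+\delta\,\zeta(y_1,\Xi(y'/h)),\,y')$.

In both cases $|Dg-I|\lesssim\delta/h\to0$, so $g$ is smooth and $2$-bi-Lipschitz. Add $n+2$ auxiliary patients with $N$ contexts each, for whom $Z_i=0,\mathbf e_1,\dots,\mathbf e_n,-\mathbf e_1$.

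The $Z_i$ and all coordinates $y'$ have the same joint law under both hypotheses. The probability that two of the $y'$ are within sup-distance $2h$ is $O(N^2h^{n-1})=o(1)$. Otherwise the first coordinates are conditionally independent, and (13) applies to each of them. The two laws of all the contexts are therefore within $o(1)$ in total variation.

**Step 3: An accurate representation would distinguish the mixtures.** Train $f$ on the contexts of $\mathcal D$ and average it over each auxiliary patient. Suppose that $f$ is accurate. Since $\sqrt{\ell/N}=o(\epsilon)$ for $n\ge16$, the corresponding averages of $F$ are within $2c_0\epsilon$ of the true states with probability $1-o(1)$.

The barycentric coordinates of the last average with respect to the other $n+1$ are the same for $f$ and $F$, so they can be computed from the data. The coordinate belonging to $\mathbf e_1$ is $-1+O(c_0\epsilon)$ under $H_1$, and $-1+2\epsilon/(1+\epsilon)+O(c_0\epsilon)$ under $H_0$. For small $c_0$, thresholding at $-1+\epsilon$ separates these cases.

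If $f$ were accurate with probability greater than $2/3$ in every model, this test would succeed with probability at least $2/3-o(1)$ under both hypotheses. That contradicts Step 2. ∎
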